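# Compressibility and Penalties that Force Convergence of the Ramlau–Teschke Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Tikhonov–based iteration of Ramlau and Teschke converges in norm for weighted $\ell_p$ penalties if the nonlinear operator satisfies compactness conditions and one accumulation point is isolated. We ask when a small change of the penalty can replace both hypotheses. Let $\Psi$ be a one–homogeneous convex penalty whose unit ball is bounded and compressible in $\ell_2$, such as the $\ell_p$ norm with $1\le p<2$. We construct a convex penalty between $\Psi$ and $(1+\varepsilon)\Psi$ for which the whole sequence of iterates converges in norm to a critical point, for every operator with Lipschitz derivative and all data. For $\Psi$ that is monotone in the moduli of the coefficients, this is sharp in two ways. If the unit ball is not compressible, as for $p=2$, then every convex penalty bounded on that ball admits a weakly continuous operator with Lipschitz derivative and a run of the iteration with no critical weak accumulation point. Moreover, in dimension at least two, $\Psi$ itself never forces convergence, even for completely continuous operators.

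## 1 Introduction – the question and its answer

Let a nonlinear equation $T(g)=y$ be given, where $g\in\ell_2$ is the real coefficient sequence of the unknown and the possibly noisy data $y$ lie in a Hilbert space $Y$. The synthesis operator of the underlying basis or frame is absorbed in $T$. We call $T:\ell_2\to Y$ *admissible* if it is Fréchet differentiable and

$$\|T'(g)-T'(g')\|\le L\|g-g'\| . \tag{1.1}$$

A *penalty* is a lower semi–continuous convex functional $\Theta:\ell_2\to[0,\infty]$ with $\Theta(0)=0$ and bounded sublevel sets. For $\alpha>0$ put

$$J(g)=\|y-T(g)\|^2+2\alpha\Theta(g),\qquad V(g)=\alpha^{-1}T'(g)^*(y-T(g)).$$

A point $g$ is *critical* if $V(g)\in\partial\Theta(g)$. Ramlau and Teschke [14] search for such points by the iteration

$$g_{k+1}=\arg\min_g\ \big\{J(g)+C\|g-g_k\|^2-\|T(g)-T(g_k)\|^2\big\}. \tag{1.2}$$

Here $\Theta(g_0)<\infty$, and $C>0$ is always assumed to satisfy

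$$C\ge 2\max\Big\{\sup_{g\in K}\|T'(g)\|^2,\ L\sqrt{J(g_0)}\Big\},\qquad K=\{g:2\alpha\Theta(g)\le J(g_0)\}. \tag{1.3}$$

They treat one–homogeneous penalties, in particular

$$\Psi(g)=\Big(\sum_j\omega_j|(g)_j|^p\Big)^{1/p},\qquad \omega_j\ge1,\quad 1\le p\le 2, \tag{1.4}$$

and impose, besides (1.1), the compactness conditions

$$g_k\rightharpoonup g\ \Longrightarrow\ T(g_k)\to T(g), \tag{1.5}$$

$$g_k\rightharpoonup g\ \Longrightarrow\ T'(g_k)^*v\to T'(g)^*v\quad\text{for all }v\in Y. \tag{1.6}$$

For (1.4) they obtain norm convergent subsequences, and convergence of the whole sequence if one limit is isolated [14, Theorems 18 and 19].

The linear theory of Daubechies, Defrise and De Mol [9] needs neither compactness nor isolation. For nonconvex problems, hypotheses of both kinds have persisted. Compact sublevel sets are used in [7], and a weak–to–strong continuous gradient is used in [3] to show that weak accumulation points are critical. Isolation can be replaced by a Kurdyka–Łojasiewicz inequality [2], but the global Hilbert space theorem [10, Theorem 1] still assumes a norm convergent subsequence. Variational principles such as [15] improve a functional by a small perturbation, which however depends on the functional, and so on $T$ and $y$.

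We look for one penalty that works for all problems. Call $\Theta$ *universal* if (1.2) converges in norm to a critical point for every admissible $T$ and all $y,\alpha,g_0,C$. Let $\sigma_n(g)$ be the $\ell_2$ distance from $g$ to the sequences with at most $n$ nonzero entries. A one–homogeneous penalty $\Psi$ is *compressible* if

$$\sup_{\Psi(g)\le1}\sigma_n(g)\to0\qquad(n\to\infty).$$

It is *solid* if $|(g)_j|\le|(h)_j|$ for all $j$ implies $\Psi(g)\le\Psi(h)$. The norms (1.4) are solid. They are compressible exactly when $p<2$ or $\omega_j\to\infty$.

Our main result is that *a solid one–homogeneous penalty can be approximated within every factor $1+\varepsilon$ by universal penalties if and only if it is compressible*. Thus, after an arbitrarily small change of the penalty, sparsity can take the place of all the hypotheses above except (1.1). No penalty comparable to $\|g\|$ or $\|g\|^2$ can do so. We claim no rate of convergence, and the limit need not be a global minimizer.

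The proofs draw on several classical ideas. Our universal penalties have unbounded curvature on every interval, as typical convex surfaces do [16]. The lower bound uses concentration to make an arbitrary convex function look rotation invariant, as in Milman's proof of Dvoretzky's theorem [12]. Winding valleys are a standard source of divergence for descent methods, see [1], and convex examples without norm convergence go back to [4, 11]. In those examples the whole objective is designed, whereas here the penalty is prescribed.

Section 2 collects the descent properties of (1.2), and Section 3 constructs universal penalties. Section 4 gives a general construction of operators for which the iterates escape. Section 5 applies it to prove the characterization. Section 6 shows that one–homogeneity has to be given up.

## 2 On the descent properties of the iteration

The following facts are essentially in [14]. We include the proof since our penalties need not be homogeneous.

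**Lemma 1** *For any penalty and any admissible $T$, the iteration (1.2) is well defined and stays in $K$. Every $g$ on the segment $[g_k,g_{k+1}]$ satisfies*

$$J(g)+\tfrac C2\|g-g_k\|^2\le J(g_k). \tag{2.1}$$

*Moreover, there are $\xi_k\in\partial\Theta(g_k)$, $k\ge1$, such that*

$$\sup_k\Theta(g_k)<\infty,\qquad \|g_{k+1}-g_k\|\to0,\qquad \|\xi_k-V(g_k)\|\to0 . \tag{2.2}$$

*In particular, every norm accumulation point is critical.*

*Proof.* Assume inductively that $J(g_k)\le J(g_0)$, and put $v=y-T(g_k)$. The functional minimized in (1.2) is

$$S(g)=\|v\|^2+2\langle v,T(g_k)-T(g)\rangle+C\|g-g_k\|^2+2\alpha\Theta(g).$$

As $2L\|v\|\le C$, it is strongly convex and has a unique minimizer. Taylor's formula and (1.3) give

$$S(g)-2\alpha\Theta(g)\ge\big(\|v\|-\sqrt{C/2}\,\|g-g_k\|\big)^2\ge0 .$$

On the segment we have $S\le S(g_k)=J(g_k)$, so the segment lies in $K$. Hence $\|T(g)-T(g_k)\|^2\le\frac C2\|g-g_k\|^2$ there, which yields (2.1). Summation shows that the steps tend to zero. The optimality condition

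$$\alpha\xi_{k+1}=T'(g_{k+1})^*(y-T(g_k))-C(g_{k+1}-g_k) \tag{2.3}$$

then gives (2.2). The last assertion holds because the graph of $\partial\Theta$ is closed. □

## 3 On penalties that force convergence

For an open set $O\subset\mathbb R$ of finite measure $|O|$, define

$$\psi_O(t)=\int_0^t\!\!\int_0^s\mathbf 1_O(u)\,du\,ds,\qquad R_O(g)=\sum_j\psi_O((g)_j).$$

Then

$$0\le\psi_O(t)\le\min\{t^2,\ |O|\,|t|\}. \tag{3.1}$$

The functional $R_O$ is convex and differentiable on $\ell_2$, and $R_{O'}-R_O$ is convex if $O\subset O'$. For $a,b$ in $\ell_2$ or in $\mathbb R^n$ we write

$$D_O(a,b)=\sum_j\big(\psi_O'(a_j)-\psi_O'(b_j)\big)(a_j-b_j).$$

Every term is nonnegative. It equals $(a_j-b_j)^2$ if $a_j=b_j$, or if $a_j$ and $b_j$ lie in one interval of $O$.

Let $\mathcal O$ be the family of symmetric, open, dense sets of finite measure that contain $0$. It is closed under finite intersections and has members of arbitrarily small measure.

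**Lemma 2** *Let $O\in\mathcal O$, and let $S\subset\mathbb R^n$ be nonempty, compact and connected. If $D_O(a,b)\le\frac12|a-b|^2$ for all $a,b\in S$, then $S$ is a single point.*

*Proof.* Call a compact connected set with more than one point a continuum. By the boundary bumping theorem [13, Chapter V], every neighbourhood of a point of a continuum contains a subcontinuum.

Suppose that $S$ is a continuum, and treat $j=1,\dots,n$ in turn. If the $j$th coordinate is constant on $S$, leave $S$ unchanged. Otherwise its range is a nondegenerate interval, which meets $O$. We may then replace $S$ by a subcontinuum on which this coordinate stays in one interval of $O$. After $n$ steps we have a continuum on which $D_O(a,b)=|a-b|^2$, a contradiction. □

The next lemma transfers this to sequences in $\ell_2$ that are not assumed to be relatively compact.

**Lemma 3** *Let $O\in\mathcal O$, and let $(g_k)$ be bounded in $\ell_2$ with $\|g_{k+1}-g_k\|\to0$. Suppose that $\eta_k\to0$ and*

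$$D_O(g_k,g_l)\le\tfrac12\|g_k-g_l\|^2+\eta_k+\eta_l\qquad\text{for all }k,l. \tag{3.2}$$

*Then $(g_k)$ converges in norm.*

*Proof.* Choose $\delta>0$ with $(-2\delta,2\delta)\subset O$, and a positive integer $n\ge\sup_k\|g_k\|^2/\delta^2$. If the sequence is not Cauchy, there are $\rho\in(0,\delta/2)$ and arbitrarily large $k$ for which $\|g_l-g_k\|\ge\rho$ for some $l>k$. Take the least such $l$. For large $k$, all of $g_k,\dots,g_l$ are at distance less than $\delta$ from $g_k$.

Choose $n$ indices that include all $j$ with $|(g_k)_j|\ge\delta$, and let $\pi$ be the corresponding coordinate projection. It may depend on $k$. All other coordinates of $g_k,\dots,g_l$ lie in $(-2\delta,2\delta)$. Hence (3.2) gives, uniformly for $a,b\in\{g_k,\dots,g_l\}$,

$$D_O(\pi a,\pi b)+\tfrac12\|(I-\pi)(a-b)\|^2\le\tfrac12\|\pi(a-b)\|^2+o(1). \tag{3.3}$$

For $a=g_k$ and $b=g_l$ this implies $\|\pi(g_k-g_l)\|^2\ge\rho^2/2-o(1)$.

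Identify the range of $\pi$ with $\mathbb R^n$. The sets $\{\pi g_k,\dots,\pi g_l\}$ lie in a fixed ball, so a subsequence of them has a Hausdorff limit $S$. This limit has positive diameter, and it is connected because the steps tend to zero. By (3.3), it contradicts Lemma 2. □

**Proposition 4** *Let $\Theta$ be a penalty. Suppose that for every $r>0$ and $N\in\mathbb N$ there is $O\in\mathcal O$ such that $\Theta-NR_O$ is convex on $\{\Theta\le r\}$. Let $V:\ell_2\to\ell_2$ be Lipschitz on bounded sets. Then every sequence satisfying (2.2) with $\xi_k\in\partial\Theta(g_k)$ converges in norm. In particular, $\Theta$ is universal.*

*Proof.* Choose $r>\sup_k\Theta(g_k)$, a Lipschitz constant $\Lambda$ of $V$ on $\{\Theta\le r\}$, a positive integer $N\ge2\Lambda$, and the corresponding $O$. Put $\Phi=\Theta-NR_O$. Convexity of $\Phi$ on $[g_k,g_l]$ yields

$$\Phi(g_l)-\Phi(g_k)\ge\langle\xi_k-N\nabla R_O(g_k),\,g_l-g_k\rangle .$$

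Adding the inequality with $k$ and $l$ interchanged, we obtain

$$ND_O(g_k,g_l)\le\langle\xi_k-\xi_l,g_k-g_l\rangle .$$

By (2.2) and the choice of $N$, this implies (3.2). Now apply Lemmas 3 and 1. □

The proposition covers any other method that satisfies (2.2), for instance the explicit forward–backward iteration with a sufficiently small constant step. Compressibility is needed only to make the curvature it requires cheap.

**Theorem 5** *Let $\varepsilon>0$.*

*(i) For every compressible one–homogeneous penalty $\Psi$ there is a universal penalty $\Theta$ with $\Psi\le\Theta\le(1+\varepsilon)\Psi$.*

*(ii) For $1\le p<2$ there is an even convex $\psi\in C^1(\mathbb R)$, with $0\le\psi(t)\le\varepsilon|t|^p$ and $|\psi'|\le\varepsilon$, such that $\Theta(g)=\Theta_0(g)+\sum_j\psi((g)_j)$ is universal for every penalty $\Theta_0$.*

*Proof.* (i) Let $B=\{\Psi\le1\}$. By (3.1),

$$R_O(g)\le\sigma_n(g)^2+|O|\sqrt n\,\|g\|\qquad\text{for every }n.$$

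Hence $R_O\to0$ uniformly on each multiple of $B$ as $|O|\to0$. Choose $O_1\supset O_2\supset\cdots$ in $\mathcal O$ such that $R_m:=R_{O_m}\le\varepsilon2^{-m}$ on $(m+1)B$. Set

$$\tilde R_m(g)=\sup_{a\in mB}\big\{R_m(a)+\langle\nabla R_m(a),g-a\rangle\big\},\qquad \Theta=\Psi+\sum_{m\ge1}\tilde R_m .$$

Each $\tilde R_m$ is convex, lower semi–continuous and nonnegative, and it agrees with $R_m$ on $mB$. For $a\in mB$ and $h\in B$, convexity gives

$$R_m(a)-\langle\nabla R_m(a),a\rangle\le0,\qquad \langle\nabla R_m(a),h\rangle\le R_m(a+h)\le\varepsilon2^{-m}.$$

Thus $\tilde R_m\le\varepsilon2^{-m}\Psi$, and $\Theta$ is a penalty with the stated bounds.

Given $r$ and $N$, take $m\ge r$. On $\{\Theta\le r\}$ the terms $\tilde R_{m+1},\dots,\tilde R_{m+N}$ equal $R_{m+1},\dots,R_{m+N}$. Therefore $\Theta-NR_{m+N}$ is convex there, and Proposition 4 applies.

(ii) Choose a decreasing sequence in $\mathcal O$ with both $|O_m|$ and $|O_m|^{2-p}$ at most $\varepsilon2^{-m}$, and put $\psi=\sum_m\psi_{O_m}$. We have $|\psi_{O_m}'|\le|O_m|$, and (3.1) gives $\psi_{O_m}(t)\le|O_m|^{2-p}|t|^p$. So $\psi$ has the stated properties. Finally $\Theta-NR_{O_N}$ is convex, and Proposition 4 applies again. □

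For $\Theta_0=\|\cdot\|_{\ell_1}$, the penalty in (ii) still leads to componentwise shrinkage. At threshold $\lambda$, its shrinkage function vanishes exactly on $[-\lambda,\lambda]$ and differs from soft shrinkage by at most $\varepsilon\lambda$.

Part (i) does not require solidity. It covers the $BV$ norm on the unit square, written in the Haar basis, because the Haar coefficients of its unit ball are bounded in weak $\ell_1$ [8].

The new penalties also have the regularization property shown for $\ell_1$ in [14, Theorem 20].

**Proposition 6** *Let $\Theta$ be one of the penalties constructed in Theorem 5, and let $T$ be weakly sequentially continuous. Suppose that $T(g)=y$ has a solution with $\Theta(g)<\infty$. Let $h_k$ minimize $J$ for data $y_k$ and parameter $\alpha_k$, where $\alpha_k\to0$ and $\|y_k-y\|^2/\alpha_k\to0$. Then every subsequence of $(h_k)$ has a further subsequence converging in norm to a solution with minimal $\Theta$.*

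*Proof.* Comparison with any solution $g$ of finite penalty gives $T(h_k)\to y$ and $\limsup\Theta(h_k)\le\Theta(g)$. Along a subsequence, therefore, $h_k\rightharpoonup h$, where $h$ is a solution with minimal $\Theta$ and $\Theta(h_k)\to\Theta(h)$.

All summands of $\Theta$ are nonnegative and weakly lower semi–continuous. Hence $R_{O_m}(h_k)\to R_{O_m}(h)$ for a fixed large $m$. By Scheffé's lemma, the tails of the series $R_{O_m}(h_k)$ are uniformly small. On bounded intervals $\psi_{O_m}(t)$ dominates a positive multiple of $t^2$. So the $\ell_2$ tails are uniformly small as well, and $h_k\to h$. □

## 4 On the construction of escaping iterates

Fix a penalty $\Theta$, and let

$$M(z)=\max_g\big\{\langle z,g\rangle-\Theta(g)-\tfrac12\|g\|^2\big\}.$$

The maximizer is the proximal point $P(z)$, characterized by $z-P(z)\in\partial\Theta(P(z))$. We use the standard facts [5] that $\nabla M=P$, $P(0)=0$ and

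$$\|P(z)-P(z')\|^2\le\langle z-z',P(z)-P(z')\rangle . \tag{4.1}$$

The gap $G(g,z)=\Theta(g)+\frac12\|g\|^2-\langle z,g\rangle+M(z)$ satisfies

$$G(g,z)\ge\tfrac12\|g-P(z)\|^2,\qquad G(P(z'),z)\le\tfrac12\|z-z'\|^2 . \tag{4.2}$$

We shall drive the iterates along a curve whose parameter can be read off from the phases of linear measurements.

**Definition 7** A *helix* for $\Theta$ consists of

- pairwise disjoint finite index sets $I_1,I_2,\dots$;
- uniformly bounded real–linear maps $x_m:\ell_2\to\mathbb C$, where $x_m$ depends only on the coordinates in $I_m$;
- a $C^2$ curve $z:[1,\infty)\to\ell_2$ with $z,z',z''$ bounded.

With $\gamma(t)=P(z(t))$, we require for all $n\ge1$ and $t\in[n,n+1]$:

(H1) $z(t)$ is supported in $I_n\cup I_{n+1}$.

(H2) $|x_m(\gamma(t))|\le\frac12$ for $m\notin\{n,n+1\}$.

(H3) There are $\rho_n(t),\rho_{n+1}(t)\ge0$, the larger of them at least $4$, such that $|x_m(\gamma(t))-\rho_m(t)e^{i(t-m)}|\le2^{-n}$ for $m\in\{n,n+1\}$.

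**Proposition 8** *Suppose that $\Theta$ has a helix, and let $\alpha>0$. Then there are $y$, $g_0$ and an admissible, weakly sequentially continuous $T$ satisfying (1.6) with the following property. For every $C$ as in (1.3), the iterates have no norm convergent subsequence, and none of their weak accumulation points is critical.*

*Proof.* Constants $c$ and those in $O(\cdot)$ do not depend on $n$, $t$ or the starting time $t_1$ chosen below.

*Step 1: reading off the parameter.* Let $\ell\ge1$ bound the norms of the $x_m$, and put $\varrho=1/(10\ell)$. Let $U_t$ be the open ball of radius $\varrho$ about $\gamma(t)$, and let $U=\bigcup_{t\ge5}U_t$. Choose a smooth $\beta:\mathbb C\to[0,1]$ which vanishes if $|x|\le1$ or $|\arg x|\ge2$, and equals $1$ if $|x|\ge2$ and $|\arg x|\le\frac32$. Put $w_m(g)=\beta(x_m(g))$.

Let $g\in U_t$ with $t\in[n,n+1]$, $n\ge5$. For $m\notin\{n,n+1\}$ we have $|x_m(g)|\le\frac35$, so $w_m(g)=0$. For $m\in\{n,n+1\}$, the number $x_m(g)$ is within $\frac15$ of $\rho_m(t)e^{i(t-m)}$. If $w_m(g)\ne0$, its argument therefore differs from $t-m$ by at most $\arcsin\frac15<\frac14$. At least one $w_m(g)$ equals $1$. Consequently

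$$\tau(g)=\frac{\sum_m w_m(g)^2\,(m+\arg x_m(g))}{\sum_m w_m(g)^2}$$

is smooth on $U$, with bounded first and second derivatives. Moreover,

$$|\tau(g)-t|\le\tfrac14\quad(g\in U_t),\qquad |\tau(\gamma(t))-t|\le4\cdot2^{-t}. \tag{4.3}$$

*Step 2: the operator.* Put

$$h(t,g)=M(z(t))+\frac1t-\langle z(t)-z(1),g\rangle .$$

Take a smooth $\nu$ with $\nu(s)\ge\max\{s,\frac12\}$, and $\nu(s)=s$ for $s\ge1$. For $n\ge5$ define on all of $\ell_2$

$$W_n=\nu\Big(\sum_{|m-n|\le1}w_m^2\Big),\qquad \tau_n=n+\frac1{W_n}\sum_{|m-n|\le1}w_m^2\,(m-n+\arg x_m).$$

Then $|\tau_n-n|\le3$. By (H1), $h(\tau_n(g),g)$ depends only on $\Pi_ng$, where $\Pi_n$ is the projection onto the coordinates in $I_1\cup\dots\cup I_{n+4}$.

Let $R$ bound the norm on $U$. Let $\zeta$ be a smooth cutoff which is $1$ on $[0,R^2]$ and $0$ on $[2R^2,\infty)$. Choose $c_0$ such that $c_0+2h(\tau_n(g),g)\ge1$ for all $n$ and all $g$ with $\|\Pi_ng\|\le2R$. Define

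$$T_n(g)=\zeta(\|\Pi_ng\|^2)\,\frac{w_n(g)}{\sqrt{W_n(g)}}\,\sqrt{c_0+2h(\tau_n(g),g)},$$

with value $0$ where the cutoff vanishes, and set

$$T(g)=\sqrt\alpha\,\big(g,(T_n(g))_{n\ge5}\big)\in\ell_2\times\ell_2,\qquad y=\sqrt\alpha\,(z(1),0).$$

The $T_n$ are bounded and have bounded Lipschitz gradients, uniformly in $n$. If $T_n(g)$ or $\nabla T_n(g)$ is nonzero, then $\|\Pi_ng\|\le2R$ and the restriction of $g$ to $I_n$ has norm at least $1/\ell$. For given $g$, this happens for at most $4R^2\ell^2$ indices $n$. So the Taylor remainder and the difference of derivatives between any two points involve boundedly many components. It follows that $T$ is admissible, and that $T'$ is bounded. Each $T_n$ depends on finitely many coordinates, which now gives weak sequential continuity and (1.6).

If $g\in U$ and $w_n(g)\neq0$, then $W_n(g)=\sum_mw_m(g)^2$ and $\tau_n(g)=\tau(g)$. Thus $\sum_nT_n(g)^2=c_0+2h(\tau(g),g)$ on $U$. Up to an additive constant, $J/(2\alpha)$ therefore agrees on $U$ with

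$$E(g)=G\big(g,z(\tau(g))\big)+\frac1{\tau(g)} .$$

Differentiating the smooth part, we find for $g\in U$ and $t=\tau(g)$ that

$$g+V(g)=z(t)+\sigma\nabla\tau(g),\qquad \sigma=\langle z'(t),g-\gamma(t)\rangle+t^{-2}. \tag{4.4}$$

*Step 3: trapping.* Let $t_1$ be large, $g_0=\gamma(t_1)$, and $D=\{g\in U:E(g)\le2/t_1\}$. By (4.2) and (4.3), $g_0\in D$. Every $g\in D$ satisfies

$$\tau(g)\ge t_1/2,\qquad \|g-\gamma(\tau(g))\|\le2/\sqrt{t_1}\le\varrho/2 . \tag{4.5}$$

So $D$ has distance at least $\varrho/2$ from the complement of $U$, and it is closed by lower semi–continuity. By (2.1), $J\le J(g_0)$ on the polygon through the iterates. Every point of this polygon that lies in $U$ thus lies in $D$. Hence the polygon never leaves $D$.

*Step 4: $D$ contains no critical point.* Suppose that $g\in D$ is critical. Put $t=\tau(g)$, $d=g-\gamma(t)$ and $s=2^{-t/2}$. By (4.4),

$$g=P(z(t)+\sigma\nabla\tau(g)).$$

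Taylor's formula in $U_t$ and (4.3) give $|\langle\nabla\tau(g),d\rangle|\le c(s^2+\|d\|^2)$. Hence (4.1) yields

$$\|d\|^2\le\sigma\langle\nabla\tau(g),d\rangle\le c|\sigma|(s^2+\|d\|^2).$$

For large $t_1$, (4.5) makes $c|\sigma|\le\frac12$. Then $\|d\|\le s$, and so $\sigma\ge t^{-2}-cs\ge\frac12t^{-2}$.

Now let $d'=\gamma(t+s)-g$, so that $\|d'\|\le cs$. By (4.3),

$$\langle\nabla\tau(g),d'\rangle=\tau(\gamma(t+s))-t+O(s^2)=s+O(s^2).$$

On the other hand, (4.1) gives

$$\sigma\langle\nabla\tau(g),d'\rangle\le\langle z(t+s)-z(t),d'\rangle\le cs^2 .$$

Thus $\frac12t^{-2}\le\sigma\le c\,2^{-t/2}$. This is impossible for $t\ge t_1/2$ if $t_1$ is large.

*Step 5: accumulation points.* By Lemma 1 and Steps 3 and 4, there is no norm accumulation point. From (2.2) we have

$$g_k=P(g_k+\xi_k)=P(g_k+V(g_k))+o(1).$$

If $\tau(g_k)$ were bounded along a subsequence, then by (4.4) the vectors $g_k+V(g_k)$ would stay in a bounded subset of a finite–dimensional space. This would produce a norm accumulation point. Hence $\tau(g_k)\to\infty$.

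By (4.5) and Step 1, any weak accumulation point $g^*$ now satisfies $|x_m(g^*)|\le\frac35$ for all $m$. So all $T_n(g^*)$ vanish, and $V(g^*)=z(1)-g^*$. If $g^*$ were critical, it would equal $P(z(1))=\gamma(1)$. But (H3) gives $|x_m(\gamma(1))|\ge\frac72$ for some $m$. □

The first application concerns the penalties of [14] themselves.

**Corollary 9** *Let $\Theta$ be a norm (1.4). If $\omega_j\to\infty$, the iterates are relatively norm compact for every admissible $T$. Otherwise the conclusion of Proposition 8 holds, so (1.5) cannot be relaxed to weak continuity.*

*Proof.* In the first case $K$ is compact. In the second, choose disjoint pairs $I_n=\{j_n,j_n'\}$ on which the weights are uniformly bounded. Let $a(\theta)=\exp(-1/(9-16\theta^2))$ for $|\theta|<\frac34$, and $a(\theta)=0$ otherwise. With $\theta=t-n$, let $\gamma(t)$ have the entries

$$a(\theta)\cos\theta,\qquad a(\theta)(2\cos\theta+\sin\theta)$$

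on $I_n$, and zero entries outside the pairs. Both trigonometric factors are positive on $[-1,1]$. Put

$$x_n(g)=\frac4{a(1/2)}\Big((g)_{j_n}+i\big((g)_{j_n'}-2(g)_{j_n}\big)\Big).$$

Then (H2) and (H3) hold with zero error.

For $p>1$ put $\xi(t)_j=\omega_j\gamma(t)_j^{p-1}\Theta(\gamma(t))^{1-p}$. For $p=1$ put $\xi(t)_j=\omega_j\tilde a(t-n)$ on $I_n$, and zero elsewhere. Here $\tilde a$ is smooth, has values in $[0,1]$, equals $1$ on $[-\frac34,\frac34]$ and is supported in $(-1,1)$. In both cases $\xi(t)\in\partial\Theta(\gamma(t))$. All positive powers of $a$ are smooth and $\Theta(\gamma(t))$ is bounded away from zero. So $z=\gamma+\xi$ completes a helix. □

## 5 On the necessity of compressibility

Without compressibility, no comparable penalty avoids helices.

**Theorem 10** *Let $\Psi$ be a solid one–homogeneous penalty that is not compressible. Then every penalty $\Theta$ that is bounded on $B=\{\Psi\le1\}$ has a helix. Hence the conclusion of Proposition 8 holds for $\Theta$.*

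No symmetry or homogeneity of $\Theta$ is assumed. We use the Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$ for locally Lipschitz functions of a standard normal vector [6, Chapter 3].

*Proof.* *Step 1: flat vectors.* There is $b>0$ such that for every $n$ some $g\in B$ has $\sigma_n(g)>2b$. Deleting its $n$ largest entries leaves a vector of $B$ with norm greater than $2b$ and with entries of size $O(n^{-1/2})$. By solidity we may also delete a prescribed finite set of coordinates, truncate, take moduli and scale down. This gives nonnegative $u_n\in B$, with disjoint finite supports $I_n$, such that $\|u_n\|=b$ and $\|u_n\|_\infty\to0$.

Choose $\lambda$ with

$$\lambda b^2\sqrt{2/\pi}\ \ge\ 8+\sup_B\Theta+b^2/2. \tag{5.1}$$

Let $Z_n,\tilde Z_n$, $n\ge1$, be independent random vectors whose entries are independent centred normal variables with standard deviations $\lambda(u_n)_j$. Put $S=\lambda b$ and $\kappa_n=\lambda\|u_n\|_\infty$. Fix a smooth $a:\mathbb R\to[0,1]$ which is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. Put $\eta=1/(2+16S)$. Constants $c$ below depend only on $S$ and $a$.

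*Step 2: selection of blocks.* For $n<n'$ consider the maps

$$\mu_{n,n'}(\theta)=\mathbb E\,P\big(a(\theta)Z_n+a(\theta-1)Z_{n'}\big),\qquad 0\le\theta\le1 .$$

They are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem and a diagonal argument, we may pass to a subsequence of the blocks such that $\mu_{n,n'}\to\mu_n$ as $n'\to\infty$, and $\mu_n\to\mu$ as $n\to\infty$. Here each coordinate converges uniformly in $\theta$, and $\mu$ is again a bounded Lipschitz map into $\ell_2$.

Let $\delta\in(0,1)$ be small. We select blocks one after another and renumber them. Let $\pi_n$ be the projection onto the coordinates in the previously selected blocks $I_1,\dots,I_{n-1}$, and let $d_n$ be its rank. Taking each block far enough out, we make $\kappa_n$ decreasing and arrange that

$$\kappa_n\sqrt{1+d_n}\le\delta^2\,16^{-n},\qquad \sup_\theta\|\pi_n(\mu_{n,n+1}(\theta)-\mu(\theta))\|\le\eta. \tag{5.2}$$

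For the second condition, the choice of block $n$ brings $\pi_n\mu_n$ within $\eta/2$ of $\pi_n\mu$. The choice of block $n+1$ then brings $\pi_n\mu_{n,n+1}$ within $\eta/2$ of $\pi_n\mu_n$.

*Step 3: a helix in the mean.* Put $X_n(\theta)=\cos\theta\,Z_n+\sin\theta\,\tilde Z_n$, and define

$$z(t)=\sum_na(t-n)X_n(t-n),\qquad x_n(g)=\langle g,Z_n\rangle+i\langle g,\tilde Z_n\rangle .$$

Then (H1) holds. For fixed $\theta$, the vector $X_n(\theta)$ and its derivative $X_n'(\theta)$ are independent copies of $Z_n$. In particular, $\mathbb E\gamma(n+\theta)=\mu_{n,n+1}(\theta)$. Also

$$e^{-i\theta}x_m(g)=\langle g,X_m(\theta)\rangle+i\langle g,X_m'(\theta)\rangle .$$

Since $X_m'(t-m)$ is independent of $z(t)$, we obtain

$$\mathbb E\,x_m(\gamma(t))=\rho_m(t)e^{i(t-m)},\qquad \rho_m(t):=\mathbb E\langle\gamma(t),X_m(t-m)\rangle .$$

If $a(t-m)=0$, then $\rho_m(t)=0$ by independence. Otherwise, apply (4.1) to $z(t)$ and $z(t)-a(t-m)X_m(t-m)$. The latter vector is independent of $X_m(t-m)$, so taking expectations gives $\rho_m(t)\ge0$.

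For each $t\ge1$ there is $m$ with $a(t-m)=1$. In the definition of $M(z(t))$, test with the vector obtained from $u_m$ by inserting the signs of $X_m(t-m)$. It lies in $B$ by solidity. From (5.1) we get

$$\sum_ma(t-m)\rho_m(t)=\mathbb E\langle P(z(t)),z(t)\rangle\ge\mathbb E\,M(z(t))\ge8 .$$

Thus $\max\{\rho_n(t),\rho_{n+1}(t)\}\ge4$ on $[n,n+1]$.

*Step 4: concentration.* Attach to each $n$ the following random functions on intervals of length one:

(a) $x_m(\gamma(t))-\mathbb E\,x_m(\gamma(t))$ on $[n,n+1]$, for $m=n$ and $m=n+1$;

(b) $\|\pi_n(\gamma(t)-\mathbb E\gamma(t))\|$ on $[n,n+1]$;

(c) $x_n(\mu(\theta))$ on $[0,1]$;

(d) $x_n(\gamma(t))$ on $[l,l+1]$, for $1\le l\le n-2$.

For fixed $t\in[n,n+1]$, the vector $\gamma(t)$ is a $\kappa_n$–Lipschitz function of the underlying standard normal variables. For $m\in\{n,n+1\}$, the gradient of $\langle\gamma(t),Z_m\rangle$ thus has norm at most $\kappa_n(\|Z_m\|+\|z(t)\|)$, and likewise for $\tilde Z_m$. The Poincaré inequality bounds the second moment in (a) by $c\kappa_n^2$. Applied to each coordinate, it bounds the one in (b) by $d_n\kappa_n^2$. In (c) and (d) the argument of $x_n$ is independent of $(Z_n,\tilde Z_n)$, so the second moment is at most $c\kappa_n^2$.

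By (5.2), each of these functions $F$ satisfies $\mathbb E|F|\le c\delta^216^{-n}$ at every point. Its Lipschitz constant on the interval has expectation at most $c$. A grid with $N=\lceil4^n/\delta\rceil$ cells gives

$$\mathbb E\sup|F|\le c(N+1)\delta^216^{-n}+c/N\le c\,\delta\,4^{-n}.$$

Hence $\sup|F|>\eta2^{-n}$ has probability at most $c\delta2^{-n}$. At most $n+3$ functions are attached to $n$. Furthermore $\mathbb E\|Z_n\|^2=S^2$ and $\operatorname{Var}\|Z_n\|^2\le2\kappa_n^2S^2$. For small $\delta$, a union bound therefore yields a realization in which, for every $n$, we have $\|Z_n\|,\|\tilde Z_n\|\le2S$ and all attached functions are bounded by $\eta2^{-n}$.

Fix this realization. Then $z,z',z''$ are bounded, $\|x_m\|\le4S$, and (a) gives (H3). Let $t\in[n,n+1]$. For $m\ge n+2$, condition (H2) follows from (d). For $m\le n-1$ we have $x_m=x_m\pi_n$, so (b), (c) and (5.2) give

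$$|x_m(\gamma(t))|\le|x_m(\mu(t-n))|+4S\,\|\pi_n(\gamma(t)-\mu(t-n))\|\le\eta+8S\eta=\tfrac12 .$$

This proves (H2). □

Theorems 5 and 10 together give the characterization.

**Theorem 11** *For a solid one–homogeneous penalty $\Psi$ the following are equivalent.*

1. *$\Psi$ is compressible.*
2. *For every $\varepsilon>0$ there is a universal penalty between $\Psi$ and $(1+\varepsilon)\Psi$.*
3. *There is a penalty, bounded on $\{\Psi\le1\}$, for which every run of (1.2) with an admissible, weakly sequentially continuous operator has at least one critical weak accumulation point.*

*For the norms (1.4), these statements hold exactly when $p<2$ or $\omega_j\to\infty$.*

*Proof.* Theorem 5 gives $1\Rightarrow2$, the implication $2\Rightarrow3$ is immediate, and Theorem 10 gives $3\Rightarrow1$. For (1.4) with $p<2$ we have $\sigma_n(g)\le n^{1/2-1/p}\Psi(g)$. For $p=2$ the unit ball is compact if $\omega_j\to\infty$. Otherwise it contains a ball of an infinite–dimensional coordinate subspace, and so it is not compressible. □

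## 6 On one–homogeneous penalties

Theorem 5 leaves the class of one–homogeneous penalties considered in [14]. For solid penalties this is unavoidable, even under (1.5) and (1.6). The reason is that such a penalty is linear on rays, so the iterates can be made to oscillate along a ray.

**Theorem 12** *Let $\Theta=\Psi$ be a solid one–homogeneous penalty which is finite at the coordinate vectors $e_1,e_2$, and let $\alpha>0$. There is an admissible $T:\ell_2\to\mathbb R$, depending only on the first two coordinates, such that for $y=0$ and every sufficiently large $C$ the iteration diverges for some $g_0$.*

*Proof.* *Step 1: the operator.* By solidity, an iteration with such a $T$ remains in the plane of $e_1,e_2$ if it starts there. The one–sided derivatives of the convex function $s\mapsto\Psi(e_1+se_2)$ are monotone. Choose a point $\bar s$ where they agree and are differentiable. In the coordinates $g=r(e_1+(\bar s+s)e_2)$, $r>0$, we then have

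$$\Psi(g)=r\,q(s)+r\,\chi(s).$$

Here $q$ is a polynomial of degree at most two, $\chi(s)=o(s^2)$, and the one–sided derivatives of $\chi$ are $o(s)$. Put

$$\bar r(s)=4+\sin\log|s|,\qquad F(r,s)=s^2\exp\big(20(r-\bar r(s))^2\big),\qquad F(r,0)=0 .$$

The gradient of $F$ is locally Lipschitz. Let $f$ be a compactly supported function on the plane, with Lipschitz gradient, which equals $F-rq$ for $\frac12\le r\le8$, $|s|\le1$. Take $c_0>\sup|f|$ and $T=\sqrt{2\alpha(c_0+f)}$. Then $J/(2\alpha)=c_0+E$, where $E=f+\Psi$.

In this region $E=F+r\chi$. As $s\to0$ we have $E=(1+o(1))F$ and

$$E_r=40(r-\bar r)F+o(s^2),\qquad sE_s=\big(2-40(r-\bar r)\cos\log|s|\big)F+o(s^2),$$

where $E_s$ is either one–sided derivative. Note that $F\ge s^2$. On $Q=\{\frac12\le r\le8,\ |s|\le s_*\}$ with $s_*$ small, it follows that

$$\tfrac12s^2\le E\le cs^2,\qquad rE_r\ge E\ \ (r\ge6),\qquad rE_r\le-E\ \ (r\le2). \tag{6.1}$$

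No interior point of $Q$ with $s\ne0$ is critical. Indeed, $E_r=0$ forces $r-\bar r=o(1)$, and then $sE_s>0$.

*Step 2: the iterates stay in $Q$.* Put

$$H(u)=u^2/4-\alpha c_0\log u,\qquad \Lambda(g)=\tfrac C2\|g\|^2-H(T(g)).$$

Fix $C$ so large that (1.3) holds for all starting points in $Q$, that $\Lambda_r>0$ on $Q$, and that (6.3) below holds. Denote the coordinates of $g_k$ by $(r_k,s_k)$ and put $\Delta_k=g_{k+1}-g_k$. Start at $r_0=4$ with $s_0>0$ very small.

As long as $1\le r_k\le7$, (2.1) and (6.1) show that $s_k=O(s_0)$ and that the next segment cannot reach the boundary of $Q$. They also give

$$\|\Delta_k\|^2\le\frac{4\alpha}C\big(E(g_k)-E(g_{k+1})\big)\le\frac{4\alpha c}{C}\,s_k^2 . \tag{6.2}$$

In particular, for large $C$,

$$|s_{k+1}-s_k|\le|s_k|/1000. \tag{6.3}$$

Take the inner product of (2.3) with $g=g_{k+1}$, and use $\langle\xi_{k+1},g\rangle=\Psi(g)$. This gives

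$$C\langle\Delta_k,g\rangle=-\alpha rE_r+\big(T(g)-T(g_k)\big)\langle\nabla T(g),g\rangle ,$$

where $r$, $E$ and $E_r$ are evaluated at $g$. The definition of $T$ gives

$$\langle\nabla T(g),g\rangle=H'(T(g))+\alpha(rE_r-E)/T(g).$$

Combining the two identities, we obtain

$$\Lambda(g_{k+1})-\Lambda(g_k)=-\alpha rE_r+O\big(\|\Delta_k\|(|rE_r|+E)\big)+O(\|\Delta_k\|^2).$$

By (6.1), for small $s_0$ this increment is at most $O(\|\Delta_k\|^2)$ when $r_{k+1}\ge6$, and at least $-O(\|\Delta_k\|^2)$ when $r_{k+1}\le2$. By (6.2) these errors sum to $O(s_0^2)$. During any excursion beyond $r=6$ we thus have $\Lambda(r_k,0)\le\Lambda(6,0)+O(s_0)$, so the excursion cannot reach $r=7$. Likewise an excursion below $r=2$ cannot reach $r=1$. Hence $1\le r_k\le7$ for all $k$, and $s_k>0$ by (6.3).

*Step 3: divergence.* Suppose that $g_k$ converges. Its limit is critical, so it has coordinates $(r^*,0)$. Then $v_k=\log s_k\to-\infty$, with increments of size at most $1/500$, and

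$$\log E(g_k)=2v_k+\phi(v_k)+o(1),\qquad \phi(v)=20(r^*-4-\sin v)^2 .$$

The function $\phi$ is $2\pi$–periodic with $\max\phi-\min\phi\ge20$, and $2v+\phi(v)$ has Lipschitz constant at most $162$. Take a very negative minimum point $v'$ of $\phi$ and a maximum point $v''\in(v'-2\pi,v')$. Let $k$ and $l\ge k$ be the first indices with $v_k\le v'$ and $v_l\le v''$. Then

$$\log E(g_l)-\log E(g_k)\ge20-4\pi-\tfrac{2\cdot162}{500}-o(1)>0 .$$

This contradicts (2.1). □
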